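\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,microtype}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\minus}{\setminus}
\newcommand{\score}{\operatorname{score}}
\title{Simpler Proofs for Exact Unlearning After Curation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
When training data are deduplicated, withdrawing one record can bring
another into the training set. Jayraj, Sahoo, and Mittla proved two
theorems about this effect. A truncated summary can be repaired exactly
under a deletion budget. On a finite-precision family for ridge regression,
one extra deletion raises the necessary state from nothing to all private
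feature signs. We give simpler proofs of both statements in full. The
repair theorem follows from one interchange of finite sums, with no
polynomial encoding. Most of the original proof of the information theorem
certifies a floating-point similarity graph. We replace that analysis by a
short enclosure argument, which shows that every computed score is close to
the inner product of the unnormalized rows. It needs no cosine values, no
accumulated rounding errors, and no underflow analysis. The family,
threshold, and parameter range are unchanged, and the proof covers every
summation order and IEEE rounding direction.
\end{abstract}

\section{Introduction}
A deduplication step drops a record because a similar one comes before it
\citep{semdedup}. If the earlier record is withdrawn, the reason for
dropping the later one may disappear. An exact unlearning service must then
return a model trained on a record that the original model never saw.

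\citet{source} study this problem for a fixed ordered selection rule and a
cap on the total number of deletions. Their Theorem~1 gives a summary whose
repair agrees with rebuilding it from the survivors. Their Theorem~2 gives
a family on which the minimum private state jumps from zero to the whole
private input when the cap rises by one. They present these as a connected
pair of results, so we prove both.

\paragraph{The question: which steps are needed?}
The original repair proof encodes selection as a polynomial and treats its
evaluation, substitution, truncation, and repeated substitution in turn.
The original information proof ends with a brief count, but that count
rests on knowing which edges a double-precision cosine scorer produces.
Appendix~B of that paper determines them. It computes ideal cosines,
propagates relative errors through the scorer, and checks that no
intermediate value leaves the range where relative errors are valid.

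\paragraph{Two simplifications.}
For repair, we follow the two entries that a record makes in the summary.
Deleting the record sends them to the same key, where they cancel. This
gives a single identity. The formula for the current total is its
empty-key case, and repeated requests only repeat it.

For the information bound, we never compute a cosine. All rows have norm
between $1$ and $129/128$, so normalization shrinks each term of an inner
product by less than one part in $64$. Both ends of this range are exactly
representable, as are their sums. Rounding cannot move a value past a
representable number. The allowance for normalization therefore already
contains every rounding error.

\paragraph{What is new and what is retained.}
The statements, summary, and feature family are due to \citet{source}, whose
proofs are the only earlier ones we know. We keep their ridge calculation
and final count, and write those steps out. Our contribution is the direct
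repair identity and the replacement of the scorer analysis. The latter is
a use of classical interval arithmetic \citep{moore}. No result of the
earlier paper is assumed. Section~\ref{sec:compare} compares the proofs step
by step.

\section{The selection rule and the service}\label{sec:setup}
Let $\mathcal D$ be a finite set of records with a total order and a
similarity graph. The \emph{blocker set} $B(v)$ consists of the neighbors
of $v$ that precede it. Deletion leaves the order and edges among survivors
unchanged. Thus, once $F$ is deleted, a survivor $v$ has blockers
$B(v)\minus F$. The rule selects the survivors that have none:
\begin{equation}\label{eq:select}
 S_F=\{v\notin F:B(v)\subseteq F\}.
\end{equation}

A \emph{model-query service} with horizon $K$ receives any $F$ with
$|F|\le K$ and returns the model fitted on $S_F$. A \emph{sequential
service} receives $F$ in several requests and answers after each one. Its
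remaining horizon is $K-|F|$.

Either service may use public information and the request, including the
payloads being deleted. Everything else it can read that depends on private
data counts as its state. The state has $r$ \emph{private bits} if it takes
at most $2^r$ values once the public information and public coins are fixed.
Coins are independent of the data.

\section{Exact repair from one identity}\label{sec:repair}
\subsection{Two entries for each record}
Give each record a fixed statistic $t(v)\in\R^s$. The summary is indexed
by sets of records, called keys. Record $v$ enters $t(v)$ at the key $B(v)$
and $-t(v)$ at the key $B(v)\cup\{v\}$. Write $[P]$ for one if $P$ holds
and zero otherwise. The coefficient at $J$ is
\begin{equation}\label{eq:coeff}
 \alpha_J=\sum_{v\in\mathcal D}t(v)
   \Bigl([B(v)=J]-[B(v)\cup\{v\}=J]\Bigr).
\end{equation}
The \emph{fresh summary} with horizon $K$ keeps the coefficients with
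$|J|\le K$. On $\mathcal D\minus F$, the same definition sums over
$v\notin F$ and uses $B(v)\minus F$ in place of $B(v)$.

\subsection{Remove the deleted records from every key}
\begin{theorem}[State repair; Theorem~1 of \citealp{source}]\label{thm:repair}
Let $|F|\le K$. From the fresh summary with horizon $K$, compute
\begin{equation}\label{eq:update}
 \beta_L=\sum_{J:\,J\minus F=L}\alpha_J,\qquad |L|\le K-|F|.
\end{equation}
In exact arithmetic, $\beta$ is the fresh summary of $\mathcal D\minus F$
with horizon $K-|F|$, and
\begin{equation}\label{eq:total}
 \sum_{J\subseteq F}\alpha_J=\sum_{v\in S_F}t(v).
\end{equation}
Every ordering and batching of the deletions in $F$ gives this same summary.
\end{theorem}
\begin{proof}
Every key $J$ with $J\minus F=L$ has $|J|\le|L|+|F|\le K$, so it was kept.
Summing Equation~\eqref{eq:coeff} over these keys gives
\[
 \beta_L=\sum_{v\in\mathcal D}t(v)
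   \Bigl([B(v)\minus F=L]-[(B(v)\cup\{v\})\minus F=L]\Bigr).
\]
The terms with $v\in F$ vanish, and the others are the definition of the
fresh coefficient on $\mathcal D\minus F$. The case $L=\varnothing$ is
Equation~\eqref{eq:total}. Since each update turns a fresh summary into a
fresh summary, so does any sequence of updates.
\end{proof}

\paragraph{Worked example.}
Take the path $1,2,3$ in its natural order. The positive and negative keys
of the three records are
\[
 (\varnothing,\{1\}),\qquad(\{1\},\{1,2\}),\qquad(\{2\},\{2,3\}).
\]
Removing $2$ turns these into $(\varnothing,\{1\})$, $(\{1\},\{1\})$, and
$(\varnothing,\{3\})$. The middle pair cancels. The other pairs are the
entries of two isolated records.

\section{The information bound from raw inner products}\label{sec:bits}
We first state the family and scorer of \citet{source}. One lemma then
determines the blockers, and the blockers determine every answer.

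\subsection{The family and its scorer}
Let $b\ge1$ and $m\ge2$, and let $k,D$ be powers of four with
$d=2+k+D\le2^{20}$. Split the coordinates of $\R^d$ into two axes with unit
vectors $e_0,e_1$, a block of size $k$, and a block of size $D$. The first
block holds public vectors $u_1,\ldots,u_m\in\{\pm1/\sqrt k\}^k$ with
$|u_i^\top u_j|\le1/6$ for $i\ne j$. The second holds arbitrary private
words $z_1,\ldots,z_m\in\{\pm1/\sqrt D\}^D$. The records, in order, are
$a,s_1,\ldots,s_b,p_1,\ldots,p_m,w_1,\ldots,w_m$, with feature rows
\begin{equation}\label{eq:rows}
 a=e_0,\qquad s_j=\tfrac12e_0+\tfrac78e_1,\qquad
 p_i=\tfrac12e_0+\tfrac78u_i,\qquad
 w_i=\tfrac12e_1+\tfrac78u_i+\tfrac1{128}z_i.
\end{equation}
The \emph{candidates} $w_i$ have label one and the other records have label
zero. Everything except the $mD$ signs of the words is public. For a fixed
rational $\lambda>0$, the exact ridge head $\theta(F)$ is the solution of
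\begin{equation}\label{eq:ridge}
 \Bigl(\sum_{v\in S_F}vv^\top+\lambda|S_F|I\Bigr)\theta(F)
   =\sum_{w_i\in S_F}w_i,
\end{equation}
with $\theta(F)=0$ if $S_F$ is empty.

The scorer works in binary64. It computes the norm of a row by summing
squares and taking a square root, and divides each coordinate by the
result. It then multiplies matching coordinates of two such rows and adds
the products to obtain $\score(x,y)$. Two records are adjacent when their
score exceeds $\tau=\operatorname{float64}(0.4)$. We use only one property
of these operations:
\begin{quote}
(R) If the exact result of an operation lies in a closed interval with
binary64 endpoints, then so does the rounded result.
\end{quote}
This holds in every IEEE rounding direction, because rounding keeps a
representable value and sends any other value in such an interval to one
of its two representable neighbors.

\subsection{Rounding stays inside the normalization allowance}
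\begin{lemma}\label{lem:score}
Let $x,y$ have norms in $[1,129/128]$ and coordinates that are integer
multiples of $2^{-17}$. Then $|\score(x,y)-x^\top y|<0.016$.
\end{lemma}
\begin{proof}
Call a number \emph{short} if it is an integer multiple of $2^{-48}$ in
$[-2,2]$. Short numbers fit in the 53 significant bits of binary64. The
squares $x_l^2$ and their partial sums are short, so $\norm x^2$ is computed
exactly. By (R), the computed norm lies in $[1,129/128]$. The same holds
for $y$.

Put $c=127/128<128/129$. By (R), the normalized coordinates lie between the
short numbers $cx_l$ and $x_l$, and between $cy_l$ and $y_l$. Their computed
product therefore lies in the interval $Q_l$ with short endpoints
$c^2x_ly_l$ and $x_ly_l$.

Since $\sum_l|x_ly_l|\le\norm x\norm y<2$, the sum of any subfamily of the
intervals $Q_l$ also has short endpoints. Applying (R) at each addition puts
$\score(x,y)$ in $\sum_lQ_l$. This interval contains $x^\top y$ and has length
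\[
 (1-c^2)\sum_l|x_ly_l|\le\frac1{64}\Bigl(\frac{129}{128}\Bigr)^2<0.016.
 \qedhere
\]
\end{proof}

\subsection{From inner products to private bits}
Write $F_i=\{s_1,\ldots,s_b,p_i\}$. This set has $b+1$ records, all with
public payloads.

\begin{theorem}[Information transition; Theorem~2 of \citealp{source}]\label{thm:bits}
On the family~\eqref{eq:rows}, the least number of private bits for a
deterministic exact model-query service is zero at horizon $b$ and $mD$ at
horizon $b+1$. The lower bound also applies to the initial state of an exact
sequential service, and to randomized services that are exact with
probability one on each fixed input and query.
\end{theorem}
\begin{proof}
\emph{Blockers.} The rows have squared norms $1$, $65/64$, or
$65/64+2^{-14}=(129/128)^2$. Their coordinates are multiples of $2^{-17}$,
since $\sqrt k$ and $\sqrt D$ divide $2^{10}$. By Lemma~\ref{lem:score}, an
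inner product of at least $7/16$ gives a score above $0.42$, hence an edge.
One below $0.38$ gives a score below $0.396$, hence no edge. Now
\[
 a^\top s_j=a^\top p_i=\tfrac12,\qquad s_j^\top w_i=\tfrac7{16},\qquad
 p_i^\top w_i=\tfrac{49}{64},\qquad a^\top w_i=0,
\]
while for $j\ne i$ both $p_j^\top w_i$ and $w_j^\top w_i$ are at most
$\frac14+\frac{49}{64}\cdot\frac16+2^{-14}<0.38$. So for every choice of
signs, $a$ blocks all $s_j$ and $p_i$, and $B(w_i)=F_i$.

\emph{Heads.} Let $|F|\le b+1$. Unless $F$ is some $F_i$, no candidate is
selected and the right side of Equation~\eqref{eq:ridge} is zero. For
$F=F_i$, the selected records are the orthogonal pair $a,w_i$. Then $w_i$
is an eigenvector of the matrix in Equation~\eqref{eq:ridge}, with public
eigenvalue $\kappa=(129/128)^2+2\lambda$. Hence
\begin{equation}\label{eq:heads}
 \theta(F)=\begin{cases}w_i/\kappa,&F=F_i,\\
                        0,&F\notin\{F_1,\ldots,F_m\}.\end{cases}
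\end{equation}

\emph{Count.} At horizon $b$ all answers are zero and no state is needed.
At horizon $b+1$, Equation~\eqref{eq:heads} shows that the $mD$ signs
determine all answers, and that the answers to $F_1,\ldots,F_m$ determine
the signs. Thus $2^{mD}$ states are sufficient and necessary. The initial
state of a sequential service also determines these $m$ answers. For a
randomized service, intersect the $m2^{mD}$ probability-one events that it
answers a given $F_i$ correctly on a given input. Fixing its coins in this
intersection reduces to the deterministic count.
\end{proof}

\subsection{The state needed after earlier requests}
The conditional bound of the earlier paper follows from the same formula.
For $|F|\le b+1$, let $I(F)=\{i:F\subseteq F_i\}$.

\begin{corollary}[Corollary~3 of \citealp{source}]\label{cor:live}
Let the original horizon be $b+1$ and fix the deleted set $F$. Exactly
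$|I(F)|D$ private bits are necessary and sufficient to answer every allowed
continuation, including the empty one. One sequential service attains this
value for every $F$.
\end{corollary}
\begin{proof}
A continuation can end at $F_i$ exactly when $i\in I(F)$. By
Equation~\eqref{eq:heads}, the remaining answers and the words
$(z_i)_{i\in I(F)}$ determine each other. As $F$ grows, $I(F)$ shrinks, so
the service updates its state by dropping words.
\end{proof}

\section{What the proofs no longer need}\label{sec:compare}
Table~\ref{tab:compare} lists the steps that change. The original repair
proof was already short. The gain there is that its three conclusions come
from one identity about the stored coefficients.

\begin{table}[ht]
\centering
\small
\caption{Changed steps. The upper rows concern Theorem~\ref{thm:repair} and
the lower rows concern Theorem~\ref{thm:bits}.}
\label{tab:compare}
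\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{0.16\textwidth}p{0.44\textwidth}p{0.30\textwidth}}
\hline
Step & \citet{source} & This paper\\
\hline
Repaired state & Encode as a polynomial, substitute, and collect terms
 & Sum Equation~\eqref{eq:coeff}\\
Current total & Separate evaluation of monomials & The case $L=\varnothing$\\
\hline
Similarities & Normalized cosines, several involving $\sqrt{65}$
 & Raw inner products\\
Rounding & Relative-error constants for normalization and accumulation,
 combined into a dimension-dependent bound & One enclosing interval\\
Exponent range & Magnitude and grid bounds on coordinates, products, and
 partial sums, to exclude subnormals and overflow & Not needed\\
Arithmetic & Round to nearest, ties to even, in a fixed coordinate order
 & Property (R), in any order\\
\hline
\end{tabular}
\end{table}

The larger gain is in the information theorem. Relative-error bounds can
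fail near zero, and the signed coordinates of this family produce
cancellation. The original proof must therefore justify its error model
after using it. Property (R) has no exception near zero, so that obligation
disappears. The enclosure also does not widen when a value is rounded, so
there are no operations to count.

\section{Related work}\label{sec:related}
\paragraph{Summaries and continuing state.}
\citet{cao} unlearn by maintaining sums of record statistics.
\citet{ginart} require auxiliary state to agree with retraining, which is
what lets deletions compose. \citet{source} derive
Equation~\eqref{eq:coeff} from provenance polynomials
\citep{green,aggregate}. The cancellation in our proof is the one expressed
by their factor $1-x_v$, and our bound on $|J|$ is their degree count read
in the forward direction.

\paragraph{Memory needed for deletion.}
\citet{space} bound the space used by learning-unlearning algorithms.
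\citet{radic} bound what a model must memorize in terms of its possible
retraining targets, with ridge regression among their examples. Those
results concern other instances and do not determine the similarity graph
needed here.

\paragraph{Floating-point enclosures.}
The original scorer proof uses the standard relative-error method
\citep{higham}; \citet{jeannerod} sharpen that method for inner products.
Enclosing a computation between representable endpoints goes back to
interval arithmetic \citep{moore}, and \citet{gappa} automate such
reasoning for rounded operators. The exactness of sums on a coarse common
grid is central to accurate and reproducible summation \citep{rump,demmel}.
\citet{source} already observe it for the squared norms, and also use
Cauchy--Schwarz on the products. Lemma~\ref{lem:score} applies grid
exactness to the interval endpoints, which carries the enclosure through
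the entire scorer.

\section{Conclusion}
Exact repair holds because a deleted record's two entries meet at one key.
The finite-precision graph is stable because each score is trapped in a
narrow interval containing the raw inner product. These observations give
both theorems of \citet{source} at their stated strength, under weaker
assumptions on the arithmetic.

\appendix
\section{Limitations}
Lemma~\ref{lem:score} is tailored to nearly unit rows on a coarse grid. It
does not recover the earlier intermediate estimate that the score is within
$2^{-32}$ of the true cosine. Neither theorem asserts or needs that
estimate. Our arithmetic model builds sums from two-term additions obeying
(R), so other accumulator designs need their own check. We do not revisit
the update-cost analysis, approximate-head bound, or experiments of
\citet{source}.

\end{document}
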